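# Lower bounds on branch-and-bound robustness certificates that hold for every network

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a neural network is usually certified by propagating bounds through its layers and branching on neurons when the bounds are too weak. Since this is hard for some networks, one tries to train networks for which it is easy. We show that such networks need not exist. We construct a synthetic two-class task in $\mathbb R^d$ on which a ReLU network of polynomial size is robust at Euclidean radius $\Omega(\sqrt d)$. Yet for every classifier, certifying a radius $r\le\sqrt d$ with accuracy noticeably above chance requires $ST\ge\exp(\Omega((r/\ln d)^{1/3}))$. Here $S$ is the size of the verifier's encoding of the classifier and $T$ is the number of leaves of its search tree. The result is unconditional and places no restriction on depth, weights or activation functions. It applies to tree-shaped searches that bound and split features chosen independently of the input, using convex hulls of bounded groups of features. The splits, intermediate bounds and relaxations may depend arbitrarily on the input. Interval propagation, CROWN, optimal single-neuron relaxations, their branch-and-bound extensions and the bound of Peck et al. with valid layer constants are all of this form.

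## 1 Introduction

An adversarial perturbation is a small change to an input which alters its predicted class. Peck et al. [2017] bound the norm of such a perturbation from below by working through the network one layer at a time. Their bound for the output layer is tight, but the bound for the whole network need not be. Later verifiers reduce the loss in two ways. They compute a range for each neuron near the given input and relax the neuron only over that range [Gowal et al., 2018, Zhang et al., 2018]. When this fails, they split the range and repeat [Bunel et al., 2020, Wang et al., 2021].

Some networks are hard to verify [Katz et al., 2017]. This does not settle the practical question, because we are free to choose the network. What we would like to know is the following: if a task has a small robust network, does it also have a small network whose robustness these verifiers can establish quickly?

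We prove that the answer is no for Euclidean perturbations.

- Suppose each class has the same moments up to degree $k\le d$ as a standard Gaussian. Then certificates of quasi-polynomial size do essentially no better than a constant classifier beyond radius $\sqrt{d/k}$, up to polylogarithmic factors (Theorem 4.1). The factor $\sqrt{d/k}$ is optimal (Theorem 4.2).
- There is such a task, with $k=\Omega(d)$, on which a small network is robust at radius $\Omega(\sqrt d)$ (Theorem 4.3).

Both statements refer to the certificates defined in Section 3, with groups of at most polylogarithmic size.

The main difficulty is that a verifier builds new relaxations for each input. A lower bound for one fixed relaxation does not apply to them, and there are far too many for a union bound. We show that every search tree has a leaf whose relaxation contains one of a small number of reference relaxations. These are built from Gaussian quantiles of the neurons and do not depend on the input. We then show that almost every input is close to all of them at once.

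Section 2 discusses earlier work, Section 3 defines certificates and Section 4 states the results. The proofs are in Appendices A and B.

## 2 Related work

Hardness results for verification concern networks chosen by an adversary [Katz et al., 2017], possibly after a random perturbation [Soltanalian, 2026]. Salman et al. [2019] identify the optimal single-neuron relaxation and measure its gap on trained networks.

When the network may be chosen and its size is unrestricted, interval propagation is universal [Baader et al., 2020], and so are networks that are Lipschitz by construction [Murari et al., 2025]. Limits on exact representation are known for intervals and for convex relaxations [Mirman et al., 2022, Baader et al., 2024], and there are depth bounds for 1-Lipschitz networks [arXiv:2612.49038]. Hertrich and Loho [2024] obtain size bounds for monotone and input-convex networks from extension complexity. We know of no earlier superpolynomial bound for adaptive Euclidean certificates that holds for all networks solving a task.

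Our treatment of a fixed relaxation belongs to the theory of extended formulations [Yannakakis, 1991, Kothari et al., 2017]. Approximation by squares of low-degree polynomials comes from Lee et al. [2015], and low-degree truncation of a planted distribution from the pseudocalibration used by Brown-Cohen and Raghavendra [2019]. Exponential bounds for fixed linear and semidefinite formulations were obtained recently by Kothari and Lin [2026] and, through bounded independence, in [arXiv:2612.35578]. Lemma A.2 is a result of this general kind. We prove it from scratch because we need it for sets of small measure and with a very small failure probability. Our main contribution is the passage to input-dependent relaxations and search trees.

Descending into the smaller subtree is a standard device for tree-like proofs [Pudlák and Impagliazzo, 2000]. Gaussian concentration was applied to robustness by Fawzi et al. [2018], and error-correcting codes by Degwekar et al. [2019]. Holmgren and Wein [2020] used decodable codes of large dual distance to defeat low-degree tests, and our task is built from the same codes.

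## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean, spectral or, for higher-order tensors, Frobenius norm. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. A classifier is a Borel map $f:\mathbb R^d\to\{1,\dots,C\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A probability measure $\mu$ is *$k$-matching* if every polynomial of degree at most $k$ has the same mean under $\mu$ as under $\gamma$. We always assume $3\le k\le d$.

**Definition 3.1.** An *encoding* of size $S$ and width $w\ge2$ consists of:

1. at most $S$ Borel functions $z_1,\dots,z_n:\mathbb R^d\to\mathbb R$, called *features*, which include $y_i$ and $y_i^2$ for every coordinate $i$;
2. at most $S$ *groups* $G\subseteq\{1,\dots,n\}$, each of size at most $w$, which cover all features.

Typical features are the pre-activations, activations and margins of a network. A typical group holds the input and output of one neuron. Any auxiliary features may be added.

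Let $\boldsymbol z=(z_1,\dots,z_n)$ and let $\mathcal V$ be the affine hull of $\boldsymbol z(\mathbb R^d)$. A *box* $\mathcal B$ is a product of $n$ intervals. Its relaxation is

$$K(\mathcal B)=\big\{\boldsymbol\xi\in\mathcal V \;\big|\; \boldsymbol\xi_G\in\operatorname{conv}\{\boldsymbol z_G(\boldsymbol y)\mid \boldsymbol y\in\mathbb R^d,\ \boldsymbol z_G(\boldsymbol y)\in\mathcal B_G\}\text{ for all }G\big\}.$$

Thus all affine identities between features are kept, and each group is replaced by its exact convex hull over the box. The ball of radius $r$ around $\boldsymbol x$ is represented by the half-space

$$H(\boldsymbol x,r)=\{\boldsymbol\xi\mid Q_{\boldsymbol x}(\boldsymbol\xi)\le r^2\},\qquad Q_{\boldsymbol x}(\boldsymbol\xi)=\sum_{i=1}^d\big(\xi_{y_i^2}-2x_i\xi_{y_i}+x_i^2\big).$$

Note that $Q_{\boldsymbol x}(\boldsymbol z(\boldsymbol y))=\|\boldsymbol x-\boldsymbol y\|^2$.

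**Definition 3.2.** A *certificate* of radius $r$ for class $c$ at $\boldsymbol x$ is a finite binary tree of boxes with root $\mathbb R^n$. Each inner node selects a feature, a lower half-line $I_-$ and an upper half-line $I_+$ with $I_-\cup I_+=\mathbb R$. Its children restrict that feature to $I_-$ and to $I_+$. Each leaf $\mathcal B$ must be one of the following:

- *infeasible*, meaning $K(\mathcal B)\cap H(\boldsymbol x,r)=\emptyset$;
- *safe*, meaning $f(\boldsymbol y)=c$ whenever $\boldsymbol z(\boldsymbol y)\in\mathcal B$.

If $\|\boldsymbol y-\boldsymbol x\|\le r$, then $\boldsymbol z(\boldsymbol y)$ lies in some leaf. That leaf is not infeasible, so $f(\boldsymbol y)=c$. Certificates are therefore sound.

The encoding may depend on the classifier and on the data distribution, but not on $\boldsymbol x$. The tree may depend on $\boldsymbol x$ in any way. The effort needed to find it is not counted.

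## 4 Lower bounds on certificates

### 4.1 Moment-matching classes

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Let $\mu$ be $k$-matching, let $f$ be any classifier and fix an encoding of size $S$ and width $w$. Let $T\ge2$, put*

$$r_0=c_0\big(w\ln T\,\ln(ST)\big)^{3/2}\ln k\,\sqrt{d/k},$$

*and suppose $r_0\le\sqrt d$. Let $c$ be a class with $\gamma(f=c)\le1/2$. Then, outside a set of $\mu$-measure at most $1/(ST)$, no input has a certificate for class $c$ with radius at least $r_0$ and at most $T$ leaves.*

At most one class has $\gamma(f=c)>1/2$. Hence, if there are $C$ equally likely classes and each has a $k$-matching distribution, the certified accuracy at radius $r_0$ is at most

$$\frac1C+\frac1{ST}. \tag{1}$$

A constant classifier already achieves $1/C$.

**Theorem 4.2.** *The factor $\sqrt{d/k}$ in Theorem 4.1 is tight. For all $3\le k\le d$ there are a $k$-matching $\mu$, a classifier with $\gamma(f=1)\le1/2$ and an encoding of size $3d+1$ and width $3$ such that every point in the support of $\mu$ has a two-leaf certificate for class $1$ of radius $\Omega(\sqrt{d/k})$.*

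### 4.2 A task with a small robust network

**Theorem 4.3.** *For all sufficiently large $d$ of the form $42\cdot8^i$, there is a task in $\mathbb R^d$ with two equally likely classes and the following properties.*

1. *A ReLU network with $d^{O(1)}$ neurons assigns the correct label to the entire ball of radius $\Omega(\sqrt d)$ around a random example, with probability $1-e^{-\Omega(d)}$.*
2. *Take any classifier, any encoding of size $S$ and width $w$, any $T\ge2$ and any $0<r\le\sqrt d$. Suppose that, with probability greater than $1/2+1/(ST)$, a random example has a certificate of radius $r$ for its correct label with at most $T$ leaves. Then*
$$w\ln T\,\ln(ST)=\Omega\big((r/\ln d)^{2/3}\big).$$

For bounded $w$ this gives $ST\ge\exp(\Omega((r/\ln d)^{1/3}))$. If $S$ and $T$ are quasi-polynomial and $w$ is polylogarithmic in $d$, only a polylogarithmic radius can be certified. The true robustness is then larger by a factor $\sqrt d$, up to logarithms.

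### 4.3 Which verifiers are covered

Consider a verifier that keeps an interval for each neuron. Suppose each of its steps either splits an interval or replaces an endpoint by a bound valid on $K(\mathcal B)\cap H(\boldsymbol x,r)$. Suppose it closes a branch when this set is empty or the margin is positive on it.

Deriving $z_i\le\theta$ is itself a split, whose child $z_i>\theta$ is an infeasible leaf. A run with $U$ steps therefore gives a certificate with at most $C(U+1)$ leaves.

Interval propagation, CROWN and the optimal single-neuron relaxation all compute bounds of this kind [Salman et al., 2019]. Here the input coordinates of a relaxed point lie in the ball by Jensen's inequality, once $y_i$ and $y_i^2$ share a group. The same holds when these methods are combined with splitting of neurons or input coordinates, as in $\beta$-CROWN [Wang et al., 2021]. Multi-neuron relaxations that bound a fixed list of linear forms [Müller et al., 2022] are covered by adding those forms as features.

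The bound of Peck et al. [2017] propagates Euclidean radii rather than intervals, and it needs one correction. Their Lemma B.3 bounds the norm of a convolution by the Frobenius norm of its kernel. This fails for the all-ones $q\times q$ kernel, which has Frobenius norm $q$ but stretches a large constant image by almost $q^2$. We therefore use the Lipschitz constant of each convolutional and pooling layer. Overlapping windows are treated as a linear copying layer followed by pooling on disjoint windows.

For the fully-connected part, let $\boldsymbol J$ be its Jacobian at the given input, $n_L$ its output width and $M$ the result of their Algorithm A.1. Let $m_{c,c'}$ be the difference between the scores of classes $c$ and $c'$, divided by $\|\boldsymbol w_c-\boldsymbol w_{c'}\|$. With $c=f(\boldsymbol x)$, their bound is the solution $\varrho\ge0$ of

$$\|\boldsymbol J\|\varrho+\tfrac12M\sqrt{n_L}\,\varrho^2=\min_{c'\ne c}m_{c,c'}(\boldsymbol x). \tag{2}$$

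**Proposition 4.4.** *Consider a network with $N$ neurons, including inputs and outputs. Suppose it starts with convolutional, ReLU and pooling layers, with windows of at most $q^2$ entries, whose Lipschitz constants have product $\Lambda$. Suppose these are followed by fully-connected layers whose activations have bounded first and second derivatives, and by a linear classifier. Then there is an encoding of size $O(N^2)$ and width $2q^2+2$ in which, at every input, every radius $r<\varrho/\Lambda$ has a certificate with $C$ leaves.*

## 5 Conclusion and future work

On the task of Theorem 4.3, a small robust network exists, but no choice of architecture or training method makes a comparable radius quickly certifiable by the verifiers of Section 4.3.

The task is synthetic, and we make no claim about natural images or other norms. We do not know whether the exponent $1/3$ is optimal. The proof does not cover semidefinite constraints on large matrices, splits along linear forms that depend on the input, integer rounding cuts or general clause learning. It would be interesting to know whether any of these closes the gap.

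## A Proofs of lower bounds

### A.1 A fixed relaxation

Fix an encoding of size $S$ and width $w$. Let $E\subset\mathbb R^d$ be a nonempty compact set such that the restriction of $\boldsymbol z$ to $E$ is continuous. Define

$$K_E=\{\boldsymbol\xi\in\mathcal V\mid\boldsymbol\xi_G\in\operatorname{conv}\boldsymbol z_G(E)\text{ for all }G\},\qquad X_E=\{\boldsymbol x\mid K_E\cap H(\boldsymbol x,r)=\emptyset\}.$$

The set $K_E$ is compact, so $X_E$ is open.

**Lemma A.1.** *If $\boldsymbol x\in X_E$, there are affine functions $\ell_G$, non-negative on $\boldsymbol z_G(E)$, such that*

$$\|\boldsymbol x-\boldsymbol y\|^2-r^2=\sum_G\ell_G(\boldsymbol z_G(\boldsymbol y))\qquad\text{for all }\boldsymbol y\in E.$$

*Proof.* The compact convex set $\prod_G\operatorname{conv}\boldsymbol z_G(E)$ is disjoint from the polyhedron $\{(\boldsymbol\xi_G)_G\mid\boldsymbol\xi\in\mathcal V\cap H(\boldsymbol x,r)\}$. The polyhedron is nonempty because $\boldsymbol z(\boldsymbol x)\in\mathcal V\cap H(\boldsymbol x,r)$. Strict separation gives $\eta>0$ and affine functions $\ell_G$, each with minimum $0$ on $\boldsymbol z_G(E)$, such that $\ell(\boldsymbol\xi)=\sum_G\ell_G(\boldsymbol\xi_G)\le-\eta$ on $\mathcal V\cap H(\boldsymbol x,r)$.

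By Farkas' lemma there are $\beta,\beta'\ge0$ with

$$-\eta-\ell=\beta(r^2-Q_{\boldsymbol x})+\beta'\quad\text{on }\mathcal V.$$

The left side is negative on $\boldsymbol z(E)$, so $\beta>0$. Hence $Q_{\boldsymbol x}-r^2=(\ell+\eta+\beta')/\beta$ on $\mathcal V$. Rescale the $\ell_G$ and absorb the positive constant into one of them. □

**Lemma A.2.** *There is an absolute constant $c_1$ with the following property. Let $\mu$ be $k$-matching, let $\kappa\ge\ln S$ and suppose*

$$\gamma(E)\ge e^{-\kappa},\qquad c_1(w\kappa)^{3/2}\ln k\,\sqrt{d/k}\le r\le\sqrt d .$$

*Then $\mu(X_E)\le e^{-\kappa}$.*

*Proof.* Let $\lambda=\lceil c_2w\kappa\rceil$ and $\sigma^2=c_3\lambda^3\ln^2k/k$. Here $c_3$ comes from Lemma B.3, and $c_2$ is fixed below, independently of $c_1$. By taking $c_1$ large we ensure that

- $\sigma^2d\le r^2/100$, so that $\sigma\le1/10$;
- $w,\kappa\le k/100$;
- $r^2/\kappa$ exceeds any prescribed absolute constant.

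Note also that $6\le 2d\le S\le e^\kappa$. Let $\mathcal A$ be the operator of Lemma B.3.

We first extend the identity of Lemma A.1 to all of $\mathbb R^d$. Let $\pi(\boldsymbol y)$ be a Borel choice of nearest point of $E$, and let $\delta(\boldsymbol y)=\|\boldsymbol y-\pi(\boldsymbol y)\|$. For $\boldsymbol x\in X_E$, Lemma A.1 and the parallelogram law give

$$2\|\boldsymbol x-\boldsymbol y\|^2+2\delta(\boldsymbol y)^2-r^2=\sum_{i=1}^d\big(x_i-2y_i+\pi_i(\boldsymbol y)\big)^2+\sum_G\ell_G\big(\boldsymbol z_G(\pi(\boldsymbol y))\big).$$

Write $\delta^2=\min\{\delta^2,r^2/16\}+\psi$. Adding the non-negative function $r^2/8-2\min\{\delta^2,r^2/16\}$ to both sides yields

$$2\|\boldsymbol x-\boldsymbol y\|^2+2\psi(\boldsymbol y)-\tfrac78r^2=\sum_jv_j^{\boldsymbol x}(\boldsymbol y). \tag{3}$$

The sum has at most $S+d+1\le2S$ non-negative terms. The $j$-th term lies in a subspace $V_j\subset L^4(\gamma)$ of dimension at most $w+1$, and $V_j$ does not depend on $\boldsymbol x$.

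The function $\delta$ is 1-Lipschitz and vanishes on $E$. Gaussian concentration therefore gives $\mathbb E_\gamma\delta\le\sqrt{2\kappa}\le r/8$, as well as $\|\delta^2\|_4=O(\kappa)$ and $\gamma(\delta>r/4)\le e^{-r^2/128}$. By Hölder's inequality,

$$\|\psi\|_2\le O(\kappa)\,e^{-r^2/512}\le e^{-2\kappa}.$$

Next, take $m=\lceil2\kappa\rceil$. Since $2m\le k\le d$, we have

$$\mathbb E_\mu\|\boldsymbol x\|^{2m}=d(d+2)\cdots(d+2m-2)\le(2d)^m.$$

Hence $\mu(\|\boldsymbol x\|^2>6d)\le3^{-m}\le e^{-2\kappa}$.

Now let $\boldsymbol x\in X_E$ with $\|\boldsymbol x\|^2\le6d$. Each term in (3) is at most $2\|\boldsymbol x-\boldsymbol y\|^2+2\delta(\boldsymbol y)^2$, so $\|v_j^{\boldsymbol x}\|_4\le c_4d$ for an absolute constant $c_4$. Apply $\mathcal A$ to (3) in the variable $\boldsymbol y$ and evaluate the result at $\boldsymbol x$. By Item 1 of Lemma B.3, with $\rho=\sqrt{1-\sigma^2}$,

$$\mathcal A\big[\|\boldsymbol x-\cdot\|^2\big](\boldsymbol x)=(1-\rho)^2\|\boldsymbol x\|^2+\sigma^2d\le7\sigma^2d\le0.07\,r^2.$$

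Write $a_-=\max\{-a,0\}$ and put

$$R(\boldsymbol x)=\sum_j\sup\big\{(\mathcal Av(\boldsymbol x))_-\;\big|\;v\in V_j,\ v\ge0,\ \|v\|_4\le1\big\}.$$

We obtain

$$2|\mathcal A\psi(\boldsymbol x)|+c_4d\,R(\boldsymbol x)\ge r^2/2\ge1. \tag{4}$$

By Item 2 of Lemma B.3, $\mathbb E_\mu|\mathcal A\psi|\le e^{-2\kappa}$. By Item 3, for any $0<\varepsilon<1$,

$$c_4d\,\mathbb E_\mu R\le2c_4dS\Big(10k(3/\varepsilon)^{w+1}e^{-\lambda/2}+\varepsilon\sqrt{w+1}\Big).$$

Each of $d$, $S$, $k$ and $w+1$ is at most $e^\kappa$. Taking $\varepsilon=e^{-c_5\kappa}$ with $c_5$ large, and then $c_2$ large, makes the right side at most $e^{-2\kappa}$. By Markov's inequality, (4) holds with probability at most $3e^{-2\kappa}$. Thus $\mu(X_E)\le4e^{-2\kappa}\le e^{-\kappa}$. □

In other words, the relaxation of any fixed set that is not too small comes within distance $r$ of nearly every input drawn from $\mu$. The set itself may be much farther away.

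### A.2 Branching and bound tightening

Let $\varepsilon=1/(4ST)$. For a Borel set $E$ of positive Gaussian measure, let $\gamma_E$ be $\gamma$ conditioned on $E$. Choose quantiles $a_i$ and $b_i$ of each feature so that

$$\gamma_E(z_i<a_i)\le\varepsilon\le\gamma_E(z_i\le a_i),\qquad\gamma_E(z_i>b_i)\le\varepsilon\le\gamma_E(z_i\ge b_i).$$

We fix this choice once for each $E$ and use two kinds of operation:

- *Trimming* replaces $E$ by $E\cap\{a_i\le z_i\le b_i\text{ for all }i\}$. It keeps at least a fraction $1-1/(2T)$ of the measure.
- A *tail step* replaces $E$ by $E\cap\{z_i\le a_i\}$ or $E\cap\{z_i\ge b_i\}$ for one $i$. It keeps at least a fraction $\varepsilon$.

Let $\mathcal E$ be the family of sets obtained from $E_0=\{f\ne c\}$ by at most $T$ operations, of which at most $\log_2T$ are tail steps. This family does not depend on any input.

**Lemma A.3.** *Suppose $\gamma(E_0)\ge1/2$ and put $L=\log_2T\cdot\ln(4ST)$.*

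1. *$|\mathcal E|\le e^{2L}$, and $\gamma(E)\ge e^{-L}/4$ for all $E\in\mathcal E$.*
2. *Every tree of boxes as in Definition 3.2 with at most $T$ leaves has a leaf $\mathcal B$ such that $\boldsymbol z(E)\subseteq\mathcal B$ for some $E\in\mathcal E$.*

*Proof.* A sequence of operations is determined by its length and by the positions and types of its tail steps. This gives

$$|\mathcal E|\le(T+1)(2ST+1)^{\log_2T}\le e^{2L}.$$

Each member has measure at least $\frac12(1-\frac1{2T})^T\varepsilon^{\log_2T}\ge e^{-L}/4$. This shows Item 1.

For Item 2 we walk down the tree, starting with $E=E_0$, and keep $\boldsymbol z(E)$ inside the current box. At a node that splits $z_i$ into $I_-$ and $I_+$, there are three cases.

- If $a_i\notin I_-$, then $[a_i,\infty)\subseteq I_+$. We trim $E$ and move to the child for $I_+$.
- Otherwise, if $b_i\notin I_+$, then $(-\infty,b_i]\subseteq I_-$. We trim $E$ and move to the child for $I_-$.
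- Otherwise $(-\infty,a_i]\subseteq I_-$ and $[b_i,\infty)\subseteq I_+$. We move to a child with the smaller number of leaves below it, and take the corresponding tail step.

Each case preserves the inclusion. The walk has fewer than $T$ steps. The third case at least halves the number of leaves below the current node, so it occurs at most $\log_2T$ times. The final set therefore belongs to $\mathcal E$. □

Note that trimming does not depend on which feature the verifier chose or on its threshold. This is why long sequences of input-dependent bound updates produce so few reference sets.

*Proof of Theorem 4.1.* Put $\kappa=3L$ and $r=r_0$. By Lusin's theorem, each $E\in\mathcal E$ has a compact subset $E'$ on which $\boldsymbol z$ is continuous and for which

$$\gamma(E')\ge e^{-L}/8\ge e^{-\kappa}.$$

We have $\ln S\le\kappa=O(\ln T\ln(ST))$, so Lemma A.2 applies if $c_0$ is large enough. The union $X$ of the sets $X_{E'}$ satisfies

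$$\mu(X)\le e^{2L}e^{-3L}\le1/(ST).$$

Suppose $\boldsymbol x$ has a certificate for class $c$ with at most $T$ leaves and radius at least $r_0$. The same tree is a certificate of radius $r_0$. Take $\mathcal B$ and $E$ from Lemma A.3. Since $E$ is a nonempty subset of $\{f\ne c\}$, the leaf $\mathcal B$ is not safe, so it is infeasible. Since $\boldsymbol z(E')\subseteq\mathcal B$, we have $K_{E'}\subseteq K(\mathcal B)$. Hence $\boldsymbol x\in X_{E'}\subseteq X$. □

### A.3 Tightness

*Proof of Theorem 4.2.* Let $\nu=\lceil(k+1)/2\rceil$. The Gauss–Hermite rule with $\nu$ nodes has positive weights and is exact up to degree $2\nu-1\ge k$. Its $d$-fold product $\mu$ is therefore $k$-matching.

The nodes are the zeros of a nonzero solution of $u''+(\nu+\frac12-\frac{t^2}4)u=0$. By Sturm comparison they are at least $h=\pi/\sqrt{\nu+1/2}$ apart, and $h<2$. Let $\phi(t)$ be the distance from $t$ to the nearest node. The values of the standard normal density at $h$-separated points sum to at most $1/h+0.8$. For a standard normal $t$, this yields

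$$\Pr[\phi(t)<h/10]\le\tfrac h5\big(\tfrac1h+0.8\big)<\tfrac23.$$

Put

$$g(\boldsymbol y)=d^{-1/2}\sum_i\phi(y_i),\qquad\theta=\frac{\lfloor d/3\rfloor h}{10\sqrt d}=\Omega(\sqrt{d/k}).$$

Let $f=1$ where $g<\theta$, and $f=2$ elsewhere. A binomial variable is at least the floor of its mean with probability at least $1/2$, so $\gamma(f=1)\le1/2$.

Use the groups $\{y_i,y_i^2,\phi(y_i)\}$ and $\{g\}$. For $\boldsymbol x$ in the support of $\mu$ and any $\beta>0$,

$$\phi(y_i)\le\frac{(y_i-x_i)^2}{2\beta}+\frac\beta2.$$

This is an affine inequality within one group, so it holds on the relaxation. Summing with $\beta=r/\sqrt d$ gives $\xi_g\le r$ on $K(\mathbb R^n)\cap H(\boldsymbol x,r)$. For $r=\theta/2$, the split into $g<\theta$ and $g\ge\theta$ thus has one safe and one infeasible leaf. □

### A.4 The classification task

We use the following result of Guruswami [Shpilka, 2009, Theorem 4], in the form given by Holmgren and Wein [2020, Proposition 4.5].

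> For $d=42\cdot8^i$ with $i\ge2$, there is a binary linear code of length $d$ and dual distance at least $d/30$ which a deterministic polynomial-time algorithm decodes from $d/60$ errors.

*Proof of Theorem 4.3.* Write the code as $\mathcal C_1\subset\{\pm1\}^d$ and let $t=\lfloor d/60\rfloor$. Let $\mathcal C_2$ be obtained from $\mathcal C_1$ by flipping the first $t$ coordinates. The minimum distance of $\mathcal C_1$ exceeds $2t$, so every word of $\mathcal C_2$ is at Hamming distance at least $t$ from $\mathcal C_1$.

An example of class $j$ has coordinates $x_i=s_i|\Gamma_i|$. Here $\boldsymbol s$ is uniform on $\mathcal C_j$ and $\boldsymbol\Gamma\sim\gamma$ is independent of it. Any $k=\lceil d/30\rceil-1$ of the signs are independent and uniform, so both classes are $k$-matching. If $r\ge r_0$, then $r_0\le\sqrt d$ and (1) contradicts the hypothesis of Item 2. Hence $r<r_0$, which is Item 2.

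For Item 1, let $\tau=1/2000$. Since $\Pr[|\Gamma_i|\le2\tau]\le1/1000$, with probability $1-e^{-\Omega(d)}$ at most $d/600$ coordinates of $\boldsymbol x$ satisfy $|x_i|\le2\tau$. Assume this, and let $\|\boldsymbol y-\boldsymbol x\|\le\tau\sqrt{d/600}$. At most $d/600$ coordinates move by more than $\tau$.

Call $\boldsymbol b\in\{\pm1\}^d$ *compatible* with $\boldsymbol y$ if $b_i=\operatorname{sign}y_i$ whenever $|y_i|>\tau$. Every compatible vector is within Hamming distance $d/300$ of $\boldsymbol s$.

The decoder gives a Boolean circuit of polynomial size that tests whether $\boldsymbol b$ is within distance $d/300$ of $\mathcal C_1$. For class 1 it accepts every compatible vector. For class 2 it rejects all of them, because $t>2d/300$. Replacing its gates by ReLU units gives a network $P$ that agrees with the circuit on $\{\pm1\}^d$ and takes values in $\{0,1\}$ there. Let $\Lambda_P$ be a Lipschitz constant of $P$ for the $\ell_1$ norm.

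Choose $d+1$ disjoint open intervals in $[-\tau,\tau]$. Let $b^{(m)}_i$ be the continuous function of $y_i$ that equals $-1$ to the left of the $m$-th interval, equals $1$ to its right and is linear on it. The function

$$F(\boldsymbol y)=\max_{1\le m\le d+1}\Big(P(\boldsymbol b^{(m)})-\Lambda_P\sum_i\big(1-|b_i^{(m)}|\big)\Big)$$

is a ReLU network of polynomial size.

Each term of the maximum is at most the value of $P$ at a sign vector nearest to $\boldsymbol b^{(m)}$, and that vector is compatible. Moreover, some interval contains none of the $d$ coordinates of $\boldsymbol y$. For that interval, $\boldsymbol b^{(m)}$ is itself a compatible sign vector. Hence $F(\boldsymbol y)=1$ for class 1 and $F(\boldsymbol y)=0$ for class 2. Thresholding at $1/2$ gives the classifier. □

### A.5 The layer-by-layer bound

*Proof of Proposition 4.4.* Take as features all neuron values, pre-activations and margins, together with their squares. Group each feature with its square. Also form a group from the inputs and output of each activation or pooling window, with their squares.

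Fix $\boldsymbol x$, a radius $r<\varrho/\Lambda$ and $\boldsymbol\xi\in K(\mathbb R^n)\cap H(\boldsymbol x,r)$. For a feature $F$, put

$$\langle F\rangle=\xi_F-F(\boldsymbol x),\qquad[F]=\xi_{F^2}-2F(\boldsymbol x)\xi_F+F(\boldsymbol x)^2.$$

These are the relaxed versions of $F(\boldsymbol y)-F(\boldsymbol x)$ and of its square. Every true affine identity, and every true affine inequality within a group, carries over to them. In particular $\langle F\rangle^2\le[F]$.

A fixed quadratic inequality $\|\boldsymbol W\boldsymbol\Delta\|^2\le\boldsymbol\Delta^T\boldsymbol D\boldsymbol\Delta$, with $\boldsymbol D$ diagonal and $\boldsymbol\Delta$ the change in a layer $\boldsymbol h$, also carries over. To see this, add the entries of $(\boldsymbol D-\boldsymbol W^T\boldsymbol W)^{1/2}\boldsymbol h$ and their squares as features. The inequality then becomes an affine identity with non-negative extra terms. We use this once for each linear layer and once for each fully-connected neuron, which adds $O(N^2)$ features.

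Let $\boldsymbol u$ be the input of the fully-connected part. Applying these rules to each preceding layer gives $\sum_j[u_j]\le(\Lambda r)^2$.

Let $t_{l,i}$ and $h_{l,i}=g_l(t_{l,i})$ be the fully-connected pre-activations and activations. Let $s_l$ be the largest absolute row sum of the $l$-th weight matrix, and suppose $|g_l'|\le A_l$ and $|g_l''|\le B_l$. Algorithm A.1 of Peck et al. computes $N_0=1$, $N_l=A_ls_lN_{l-1}$ and

$$M=\sum_lB_ls_l^2N_{l-1}^2\prod_{j>l}A_js_j.$$

For each row $\boldsymbol v$ of the $l$-th matrix we have $(\boldsymbol v\cdot\boldsymbol\Delta)^2\le s_l\sum_j|v_j|\Delta_j^2$. Induction on $l$ gives

$$[t_{l,i}]\le(s_lN_{l-1}\Lambda r)^2,\qquad[h_{l,i}]\le(N_l\Lambda r)^2.$$

By Taylor's theorem, $R_{l,i}=\langle h_{l,i}\rangle-g_l'(t_{l,i}(\boldsymbol x))\langle t_{l,i}\rangle$ satisfies $|R_{l,i}|\le B_l[t_{l,i}]/2$.

Let $m=m_{c,c'}$, and let $p_{l,i}$ be its derivative with respect to $h_{l,i}$ at $\boldsymbol x$. Then $\sum_i|p_{l,i}|\le\sqrt{n_L}\prod_{j>l}A_js_j$, and

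$$\langle m\rangle=\sum_j\frac{\partial m}{\partial u_j}\langle u_j\rangle+\sum_{l,i}p_{l,i}R_{l,i}\ge-\|\boldsymbol J\|\Lambda r-\tfrac12M\sqrt{n_L}(\Lambda r)^2.$$

By (2), $\xi_m>0$. Splitting successively on the signs of the $C-1$ margins gives $C-1$ infeasible leaves and one safe leaf. □

## B Auxiliary results

For $v\in L^2(\gamma)$, let $v=\sum_jv_j$ be its Hermite decomposition by degree. Let $\Pi_Dv=\sum_{j\le D}v_j$ and $U_\zeta v=\sum_j\zeta^jv_j$ for complex $|\zeta|\le1$. We use the following standard facts (see, for example, Janson [1997]).

- If $\rho,\sigma\ge0$ and $\rho^2+\sigma^2=1$, then $U_\rho v(\boldsymbol x)=\mathbb E\,v(\rho\boldsymbol x+\sigma\boldsymbol\Gamma)$ with $\boldsymbol\Gamma\sim\gamma$.
- Hypercontractivity: $\|U_{\sqrt{p-1}}v\|_2\le\|v\|_p$ for $1\le p\le2$.
- Concentration: if $\varphi$ is 1-Lipschitz, then $\gamma(\varphi-\mathbb E\varphi\ge t)\le e^{-t^2/2}$.
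- For polynomials, and for smooth functions with bounded derivatives,
$$\frac{\mathbb E_\gamma\|\nabla^mv\|^2}{m!}=\sum_{|\alpha|=m}\frac{\|\partial^\alpha v\|_2^2}{\alpha!}=\sum_j\binom jm\|v_j\|_2^2. \tag{5}$$

**Lemma B.1.** *Let $\lambda\ge1$ be an integer, $0<\sigma<1$ and $\rho=\sqrt{1-\sigma^2}$. If $e^{-\lambda}\le v\le1$ and $D\ge1000\lambda^3/\sigma^2$, then $\varphi=\sqrt{U_\rho v}$ satisfies $\|\varphi-\Pi_D\varphi\|_2\le2e^{-\lambda}$.*

*Proof.* Write $P=U_\rho v$. Fix $\boldsymbol x$ and let $g(\boldsymbol y)=v(\rho\boldsymbol x+\sigma\boldsymbol y)/P(\boldsymbol x)$. Then $\mathbb E_\gamma g=1$ and $0\le g\le e^\lambda$, so $\|g\|_{1+1/\lambda}\le e$. Hypercontractivity gives $\|g_m\|_2\le e\lambda^{m/2}$. Differentiating the Gaussian kernel, we find

$$\frac{\|\nabla^mP(\boldsymbol x)\|}{m!\,P(\boldsymbol x)}=\Big(\frac\rho\sigma\Big)^m\frac{\|g_m\|_2}{\sqrt{m!}}\le e\Big(\frac{\sqrt\lambda}\sigma\Big)^m.$$

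Put $t=\sigma/(8\sqrt\lambda)$. Give a formal power series with symmetric coefficient tensors $\boldsymbol A_m$ the norm $\sum_m\|\boldsymbol A_m\|t^m$. This norm is submultiplicative, since symmetrization does not increase the Frobenius norm.

The Taylor series of $P(\boldsymbol x+\cdot)/P(\boldsymbol x)-1$ has norm at most $e/7<1/2$. The coefficients of the binomial series for $\sqrt{1+u}$ are at most $1$ in absolute value. Hence the Taylor series of $\varphi(\boldsymbol x+\cdot)/\varphi(\boldsymbol x)$ has norm at most $2$. As $\varphi\le1$, this shows

$$\|\nabla^m\varphi(\boldsymbol x)\|\le2\,m!\,t^{-m}\qquad\text{for all }\boldsymbol x\text{ and }m.$$

Apply (5) with $m=\lambda$. For $j>D\ge2\lambda$ we have $j(j-1)\cdots(j-\lambda+1)\ge(D/2)^\lambda$, so

$$\|\varphi-\Pi_D\varphi\|_2^2\le4\Big(\frac{2\lambda^2}{t^2D}\Big)^\lambda=4\Big(\frac{128\lambda^3}{\sigma^2D}\Big)^\lambda\le4e^{-2\lambda}.$$

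□

The cutoff in the next lemma is obtained by the repeated convolution of Ingham [1934].

**Lemma B.2.** *There is an absolute constant $c_6>0$ with the following property. For every integer $1\le D\le c_6k/\ln^2k$, there is a function $\chi:\mathbb Z\to[0,1]$ that equals $1$ for $|j|\le2D$ and $0$ for $|j|>k/4$, such that $\mathcal Pv=\sum_{j\ge0}\chi(j)v_j$ satisfies*

$$\mathbb E_\mu|\mathcal P(ab)|\le3k\,\|a\|_2\|b\|_2$$

*for every $k$-matching $\mu$, every polynomial $a$ of degree at most $D$ and every $b\in L^4(\gamma)$.*

*Proof.* Put $\omega=2\sqrt{Dk}$. For $1\le i\le\lceil\pi\omega\rceil$, let $n_i=\lceil5\omega/i\rceil$, and let $W_i$ be independent and uniform on $\{-n_i,\dots,n_i\}$. The sum $h=\sum_in_i$ is $O(\sqrt{Dk}\ln k)$. For small $c_6$ we therefore have $2h+2D\le k/4$. Define

$$\chi(j)=\Pr\Big[\big|j-\textstyle\sum_iW_i\big|\le h+2D\Big].$$

This function takes the required values.

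Its Fourier transform $\hat\chi(\theta)=\sum_j\chi(j)e^{-\mathrm ij\theta}$ is a Dirichlet kernel, of modulus at most $k$, times the characteristic functions of the $W_i$. For $|\theta|\le\pi$ and $i\le\omega|\theta|$, the $i$-th characteristic function has modulus at most $\pi/((2n_i+1)|\theta|)\le\pi/10<1/e$. Hence

$$|\hat\chi(\theta)|\le k\,e^{1-\omega|\theta|}. \tag{6}$$

Components of $b$ of degree above $k/2\ge k/4+D$ do not affect $\mathcal P(ab)$. We may thus assume that $b$ is a polynomial of degree at most $k/2$. We use the identity

$$U_\zeta(ab)=\sum_\alpha\frac{(1-\zeta^2)^{|\alpha|}}{\alpha!}\,(U_\zeta\partial^\alpha a)(U_\zeta\partial^\alpha b).$$

It follows by comparing coefficients from the case where $a$ and $b$ are Hermite generating functions $\exp(\boldsymbol t\cdot\boldsymbol x-\|\boldsymbol t\|^2/2)$, for which it is immediate.

Take $\zeta=e^{\mathrm i\theta}$. Every factor on the right has degree at most $k/2$, so its $L^2(\mu)$ and $L^2(\gamma)$ norms agree. Moreover $U_\zeta$ is unitary on $L^2(\gamma)$, and $|1-\zeta^2|\le2|\theta|$. By Cauchy–Schwarz and (5),

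$$\mathbb E_\mu|U_\zeta(ab)|\le\sum_m(2|\theta|)^m\sqrt{\frac{D^m}{m!}\cdot\frac{k^m}{m!}}\;\|a\|_2\|b\|_2=e^{\omega|\theta|}\|a\|_2\|b\|_2.$$

Finally,

$$\mathcal P(ab)=\frac1{2\pi}\int_{-\pi}^\pi\hat\chi(\theta)\,U_{e^{\mathrm i\theta}}(ab)\,d\theta,$$

and (6) gives the result. □

**Lemma B.3.** *There is an absolute constant $c_3$ with the following property. Let $\lambda\ge1$ be an integer, let $\sigma>0$ satisfy $c_3\lambda^3\ln^2k/k\le\sigma^2<1$, and put $\rho=\sqrt{1-\sigma^2}$. There is a linear map $\mathcal A$ from $L^2(\gamma)$ to polynomials such that, for every $k$-matching $\mu$:*

1. *$\mathcal Ap=U_\rho p$ for polynomials $p$ of degree at most $2$;*
2. *$\|\mathcal Av\|_{L^2(\mu)}\le\|v\|_2$ for all $v$;*
3. *if $V\subset L^4(\gamma)$ has dimension at most $m$ and $0<\varepsilon<1$, then*
$$\mathbb E_\mu\sup\big\{(\mathcal Av)_-\;\big|\;v\in V,\ v\ge0,\ \|v\|_4\le1\big\}\le10k(3/\varepsilon)^me^{-\lambda/2}+\varepsilon\sqrt m.$$

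*Proof.* Let $D=\lceil1000\lambda^3/\sigma^2\rceil$. For large $c_3$, Lemma B.2 applies, and we put $\mathcal A=\mathcal PU_\rho$. Item 1 holds because $\chi=1$ up to degree $2D$. Item 2 holds because $\mathcal Av$ has degree at most $k/4$ and $0\le\chi\le1$.

For Item 3, first suppose $e^{-\lambda}\le v\le1$. Put $\varphi=\sqrt{U_\rho v}$, $a=\Pi_D\varphi$ and $b=\varphi-a$. Then $\varphi^2=a^2+ab+\varphi b$. Since $\mathcal P(a^2)=a^2$, we find

$$\mathcal Av=a^2+\mathcal P(ab)+\mathcal P(\varphi b).$$

Here $\|a\|_2\le1$, and $\|b\|_2\le2e^{-\lambda}$ by Lemma B.1. Lemma B.2 bounds the $L^1(\mu)$ norm of the second term by $6ke^{-\lambda}$. That of the third is at most $\|\varphi b\|_2\le2e^{-\lambda}$. As $a^2\ge0$, we conclude that $\mathbb E_\mu(\mathcal Av)_-\le8ke^{-\lambda}$.

Next let $v\ge0$ with $\|v\|_4\le1$, and let $v'$ be $v$ clipped to $[e^{-\lambda/2},e^{\lambda/2}]$. Then $|v-v'|\le e^{-\lambda/2}(1+v^2)$, so $\|v-v'\|_2\le2e^{-\lambda/2}$. Applying the previous case to $e^{-\lambda/2}v'$ and using Item 2 yields

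$$\mathbb E_\mu(\mathcal Av)_-\le10k\,e^{-\lambda/2}. \tag{7}$$

Finally, the set $\{v\in V\mid v\ge0,\ \|v\|_4\le1\}$ contains an $\varepsilon$-net of itself, for the $L^4$ norm, with at most $(3/\varepsilon)^m$ elements. Let $(e_i)$ be an $L^2(\gamma)$-orthonormal basis of $V$. If $v'$ is a net point within $\varepsilon$ of $v$, then

$$|\mathcal A(v-v')|\le\varepsilon\Big(\sum_i(\mathcal Ae_i)^2\Big)^{1/2}$$

pointwise. By Item 2, the right side has $\mu$-mean at most $\varepsilon\sqrt m$. Adding (7) over the net proves Item 3. □
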